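# Shattering, Local Recovery, and Global Recovery in the Hyperbolic Matérn GP-LVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Gaussian process latent variable models (GP-LVMs) are fitted by maximizing a marginal likelihood over $N$ latent points, often with $N$ far larger than the observed dimension $D$. We study what this estimator recovers. We assume a correctly specified model with known noise level and a known Matérn kernel of smoothness $\nu\neq1$. The true latents are drawn from a fixed ball in $Q\ge2$ dimensions, the search radius is $\log^2N$, and $D=N^{\alpha+o(1)}$ with $\alpha>0$. We prove a sharp transition at $\alpha_1=2\nu/(2\nu+Q)$. Below it, the optimal layout shatters: almost all pairwise distances diverge and true neighborhoods are lost. Above it, the optimal layout is asymptotically a local isometry on almost all points. Above $\alpha_2=(2\nu+1)/(2\nu+Q)<1$, it recovers almost all points up to a single isometry, so consistency does not require $D$ to be comparable to $N$. The exponent $\alpha_2$ is sharp for layouts within $\log^3N$ nats per observation of the optimum.

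## 1 Introduction

A low-dimensional embedding is useful when its distances say something about the data. The GP-LVM [14] chooses an embedding by likelihood, placing the latent points so that their kernel matrix explains the covariance of the observations. Hyperbolic versions [12, 24] target hierarchical data. Watanabe et al. [25] recently scaled such a model to hundreds of thousands of points with Random Helgason–Fourier Features (RHFF). They motivate it by its preservation of global structure, and they observe that the Matérn smoothness shifts the balance between local and global fidelity.

Their theory bounds the error of the kernel approximation. A prior question remains. Suppose the kernel is computed exactly, the model is correct, and the optimizer succeeds. Is the layout then correct, and at which scales?

Three obstacles arise when $D\ll N$. First, every observation brings its own parameters, so the fit can absorb noise [18]. Second, the competing layouts are arbitrary: they may be torn, folded, or concentrated near a hypersurface. Third, the likelihood controls the fitted covariance only outside a subspace of growing dimension, which could contain all of the large-scale geometry.

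We resolve these for Matérn kernels. Put
$$\alpha_1=\frac{2\nu}{2\nu+Q},\qquad \alpha_2=\frac{2\nu+1}{2\nu+Q}.$$
In the correctly specified model of § 3.2, with $D=N^{\alpha+o(1)}$, there are three regimes.

- **Shattering** ($\alpha<\alpha_1$). Almost all fitted distances grow at least logarithmically in $N$, although the true points lie in a fixed ball (Theorem 3).
- **Local recovery** ($\alpha_1<\alpha<\alpha_2$). Almost all distances are asymptotically correct at each polynomial scale strictly between $N^{-1/(2\nu+Q)}$ and $N^{\alpha-\alpha_2}$ (Theorems 1 and 2). Some nearly optimal layouts are globally wrong (Proposition 1).
- **Global recovery** ($\alpha>\alpha_2$). Every nearly optimal layout agrees with the truth on almost all points, up to one isometry (Theorem 2).

## 2 Related Work

**Gaussian process latent variable models.** For a linear kernel, the maximizer is given by principal components [14], and Li et al. [15] study collapse through the stationary points of that case. For nonlinear kernels, overfitting of the point estimate motivated the Bayesian GP-LVM [5, 21] and has been documented experimentally [13]. These works give no condition on $(N,D)$ for recovering the latent positions, and we know of no published one for the Matérn likelihood.

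**Hyperbolic kernels and random features.** We use the kernels of Azangulov et al. [1] and the exact-kernel form of the objective in [25]. Random features for latent variable models appear in [10], and hyperbolic plane-wave features in [1, 28].

**Recovery of latent geometry.** Whiteley et al. [26] analyze principal component scores under a general latent metric model, with guarantees for $D/N\to\infty$. Likelihood asymptotics with observed inputs, such as [19], concern finitely many kernel parameters. Here all inputs are unknown and $D/N$ may tend to zero.

**Techniques.** Bounding likelihood ratios by Hellinger affinities and code lengths is classical [2, 27]. Viewing the smoother matrix as a local kernel goes back to Silverman [20]. Lemma 6 is a covering bound for the Wills functional, in the spirit of [17, 23]. Proposition 1 uses the low-rank far field of the fast multipole method [9]. Our contribution is to turn likelihood bounds into geometric statements about arbitrary layouts with no loss in the exponent.

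## 3 Background

### 3.1 Hyperbolic Matérn Kernels

Let $\mathcal L^Q$, $Q\ge2$, be hyperbolic space of curvature $-1$, with origin $o$, distance $d$, and closed balls $\mathcal B(x,r)$. Put $\rho=(Q-1)/2$. Let $B(x,\xi)=-\log(-\langle x,\xi\rangle_{\mathcal L})$ be the Busemann function of the ideal direction $\xi\in\mathbb S^{Q-1}$.

The Helgason–Fourier transform $\tilde u(\lambda,\xi)=\int u(x)e^{(\rho-i\lambda)B(x,\xi)}dx$ is an $L^2$ isometry for a measure $\mathrm{pl}(\lambda)\,d\lambda\,d\xi$ on $\mathbb R_+\times\mathbb S^{Q-1}$. It turns $-\Delta$ into multiplication by $\lambda^2+\rho^2$. The density $\mathrm{pl}$ is continuous and asymptotic to a multiple of $\lambda^{Q-1}$ [11].

With $s=\nu+Q/2$, the Matérn kernel is
$$k(x,x')=\iint e^{(\rho+i\lambda)B(x,\xi)+(\rho-i\lambda)B(x',\xi)}\,\tilde k(\lambda)\,\mathrm{pl}(\lambda)\,d\lambda\,d\xi,\qquad \tilde k(\lambda)=a_0\Big(\lambda^2+\rho^2+\frac{2\nu}{\kappa^2}\Big)^{-s}.\tag{1}$$
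Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s$, with $\|u\|_{\mathcal H}^2=\iint|\tilde u|^2\tilde k^{-1}\mathrm{pl}\,d\lambda\,d\xi$.

The kernel is a gamma mixture of heat kernels [1]. By standard heat kernel estimates [6], it is positive, Hölder continuous, strictly decreasing in $d$, and exponentially decaying. At bounded distances it also satisfies
$$|\nabla_x^jk(x,x')|\le C_j\,d(x,x')^{-j}.\tag{2}$$

### 3.2 Model and Estimator

Fix $\nu\in(0,\infty)\setminus\{1\}$, $\kappa,a_0>0$, and $\Omega=\mathcal B(o,R_0)$. The true latents $X^*=(x_1^*,\dots,x_N^*)$ are i.i.d. on $\Omega$, with a density bounded above and away from zero. We observe
$$Y=F+E\in\mathbb R^{N\times D},\qquad D=N^{\alpha+o(1)},\quad\alpha>0.$$
The columns of $F$ are independent draws from $\mathcal N(0,K_{X^*})$, where $K_X=(k(x_i,x_j))_{ij}$. The noise $E$ is independent of $(X^*,F)$ and has i.i.d. standard normal entries. Any known noise precision can be absorbed into $a_0$.

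With $C_X=K_X+I$ and a fixed $\gamma\ge0$, the objective of [25] is
$$\ell(X)=\frac D2\log|C_X|+\frac12\operatorname{tr}(C_X^{-1}YY^\top)+\frac\gamma D\sum_id(o,x_i)^2.$$
We minimize it over $\mathcal X=\mathcal B(o,\log^2N)^N$. A layout $\hat X\in\mathcal X$ is a **$\tau$-minimizer** if $\ell(\hat X)\le\min_{\mathcal X}\ell+\tau$. Exact minimizers are thus always included.

Write $\hat d_{ij}$ and $d^*_{ij}$ for fitted and true distances. The recall $\mathrm{loc}(L)$ is the average fraction of a point's $L$ nearest neighbors in $X^*$ that are among its $L$ nearest neighbors in $\hat X$. The natural resolution of the problem, and the order of the number of points at that resolution, are
$$\delta=N^{-1/(2\nu+Q)},\qquad n=N\delta^Q=\delta^{-2\nu}=N^{\alpha_1}.$$

"Almost all" means all but a fraction $o(1)$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ depend only on the fixed parameters. All $o(\cdot)$ terms are uniform over the layouts named.

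## 4 Local and Global Recovery

Both theorems and the proposition in this section assume the model of § 3.2.

**Theorem 1.** *Let $\alpha>\alpha_1$. There is a constant $c_0>0$ such that, w.h.p., every $N\log^3N$-minimizer has a set $S_0$ of $N-o(N)$ indices with*
$$i,j\in S_0,\quad\min(\hat d_{ij},d^*_{ij})\le c_0\delta\quad\Longrightarrow\quad|\hat d_{ij}-d^*_{ij}|=o(\delta).$$
*Moreover, $\mathrm{loc}(\lfloor cn\rfloor)=1-o(1)$ for every sufficiently small constant $c>0$.*

*Proof.* The fitted and true posterior covariances agree entrywise outside a small exceptional set. A blow-up argument then reads the metric from their singularity on the diagonal. See § B. ∎

**Theorem 2.** *Let $\alpha>\alpha_1$. W.h.p., every $N\log^3N$-minimizer satisfies the following.*

1. *If $a$ is fixed with $\max(0,\alpha_2-\alpha)<a<1/(2\nu+Q)$, then $\hat d_{ij}=(1+o(1))d^*_{ij}$ for almost all pairs with $d^*_{ij}\le N^{-a}$.*
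2. *If $\alpha>\alpha_2$, there is an isometry $g$ of $\mathcal L^Q$ with $d(g\hat x_i,x_i^*)=o(1)$ for almost all $i$.*

*Proof.* Most geodesics avoid the defects left by Theorem 1, so distances cannot expand. A volume comparison shows that they cannot contract. See § C. ∎

**Proposition 1.** *Let $\alpha<\alpha_2$. Cut $X^*$ along a fixed hyperplane through $o$, and translate one half by $A\log N$, where $A$ is a large constant. W.h.p., the resulting layout is an $N\log^3N$-minimizer. Hence $\alpha_2$ cannot be lowered in Theorem 2.*

*Proof.* See § D. ∎

**Discussion.** For the smoothness values used in [25], at $Q=2$, the exponents are as follows.

| $\nu$ | local threshold $\alpha_1$ | global threshold $\alpha_2$ |
|---|---|---|
| $1/2$ | $1/3$ | $2/3$ |
| $3/2$ | $3/5$ | $4/5$ |
| $5/2$ | $5/7$ | $6/7$ |

Heuristically, fitting noise is worth $N^{1+o(1)}$ nats. Distorting the geometry everywhere costs $D\delta^{-Q}$ nats, whereas one cut costs only $D\delta^{1-Q}$. The two thresholds are the points at which these costs reach $N$.

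## 5 Shattering Below the Threshold

**Theorem 3.** *Assume the model of § 3.2 with $\alpha<\alpha_1$. Put $b=1-\alpha/\alpha_1$, and fix $\epsilon>0$ and $a\in(0,\alpha)$. W.h.p., every $N$-minimizer satisfies the following.*

1. *Almost all pairs have $\hat d_{ij}\ge(b-\epsilon)(\log N)/(Q-1)$.*
2. *Almost all pairs with $d^*_{ij}\le\delta$ have $\hat d_{ij}\ge N^c\delta$, for a constant $c>0$.*
3. *$\mathrm{loc}(\lfloor N^a\rfloor)=o(1)$.*

*Proof.* Sorting the observations by their noise into $N^{b-o(1)}$ distant copies of $\Omega$ gains $(b-o(1))N\log N$ nats. A coding argument shows that a layout violating any of the three claims gains a constant fraction less. See § E. ∎

**Discussion.** By the first claim, almost all entries of the fitted kernel matrix tend to zero. Yet all entries of $YY^\top/D$ stay bounded away from zero, so the likelihood does not match the two Gram matrices in this regime. The third claim involves only ranks, so no increasing transformation of the fitted distances repairs it.

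The global failure belongs to the estimator. For every $\alpha>0$, Bernstein's inequality gives $\max_{ij}|(YY^\top/D-C_{X^*})_{ij}|\to0$. Since $k$ is strictly decreasing, minimizing this entrywise discrepancy over $X$ recovers all distances up to $o(1)$.

All results above also hold for the RHFF objective whenever the features approximate $k$ within $N^{-3}D^{-1}$ on the search domain. The two objectives then differ by $o(1)$ uniformly, w.h.p.

## 6 Conclusion

In the correctly specified Matérn model, the hyperbolic GP-LVM passes from shattering to local isometry at $D=N^{2\nu/(2\nu+Q)+o(1)}$. It is globally consistent above a second exponent that is still less than one. Making the likelihood cheap at large $N$ therefore does not by itself give a faithful embedding: the observed dimension must also grow, at a rate set by the spectrum.

**Limitations.** The kernel and noise level are known, whereas [25] learns the noise level. We exclude $\nu=1$ and the critical exponents. The results concern global near-optima and do not cover early stopping or a small fixed number of features. For $\alpha_1<\alpha<\alpha_2$, we do not determine whether the exact minimizer is globally consistent.

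## A Auxiliary Estimates

The prior term in $\ell$ is $o(N)$ on $\mathcal X$. We drop it and double each tolerance.

By Chernoff's bound and a net, w.h.p.
$$cNr^Q\le\#\{i:x_i^*\in\mathcal B(x,r)\}\le CNr^Q\quad\text{for all }x\in\Omega,\ \ (\log^2N/N)^{1/Q}\le r\le R_0.\tag{3}$$
We condition on such an $X^*$ throughout.

For each $h\le1$, fix a maximal $h$-separated subset of $\mathcal L^Q$, and call its Voronoi regions **$h$-tiles**. Each tile lies in the ball of radius $h$ about its center.

The matrix $H_X=K_XC_X^{-1}=I-C_X^{-1}$ is both the smoother and the posterior covariance at the inputs. The posterior covariance function is the reproducing kernel for the norm $\|u\|_X^2=\|u\|_{\mathcal H}^2+\sum_iu(x_i)^2$. Hence
$$a^\top H_Xa=\sup_{u\ne0}\frac{(\sum_ia_iu(x_i))^2}{\|u\|_X^2}.\tag{4}$$

### A.1 Bumps and local polynomials

Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and supported in $[0,2)$. Put $\chi_{y,h}(x)=\chi(d(x,y)/h)$.

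For a ball $V=\mathcal B(y,h)$ with $h\le1$, take normal coordinates at the center of the $1$-tile containing $y$. They map $V$ into a Euclidean ball of radius $h$, which we rescale to the unit ball. Let $P_Vu$ be the polynomial of degree $<s$ that interpolates $u$ at a fixed unisolvent set of $m_0$ nodes. Let $[u]_{V,\theta}$ be the $C^\theta$ norm of $u-P_Vu$ in these rescaled coordinates. We omit $\theta$ when it equals $\theta_0=\min(\nu,1)/2$. For a tile, these symbols refer to its ball.

**Lemma 1.** *Let $h\le1$.*

*(a) If the centers $y$ are $4h$-separated, then $\|\sum_ya_y\chi_{y,h}\|_{\mathcal H}^2\le Ch^{-2\nu}\sum_ya_y^2$.*

*(b) If the centers are $h$-separated and $\theta\in(0,\nu)$ is not an integer, then $\sum_y[u]^2_{\mathcal B(y,h),\theta}\le Ch^{2\nu}\|u\|^2_{\mathcal H}$.*

*(c) A centered Gaussian process $g$ with covariance dominated by $k$ satisfies $\mathbb E[g]^2_{\mathcal B(y,h)}\le Ch^{2\nu}$.*

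*Proof.* (a) The bumps have disjoint supports. So their combination $u$ satisfies $\|(2\nu/\kappa^2-\Delta)^ju\|_2^2\le C_jh^{Q-4j}\sum a_y^2$ for integers $j\ge0$. Hölder's inequality for the spectral measure gives the case $j=s/2$.

(b) The embedding $H^s\subset C^\theta$ and the fractional Bramble–Hilbert lemma [8] bound each term by $Ch^{2s-Q}$ times the squared $H^s$ seminorm on the Euclidean ball. Within one chart these balls have bounded overlap, so their squared seminorms sum to at most $C$ times the squared $H^s$ norm on the chart. The squared chart norms sum to at most $C\|u\|^2_{\mathcal H}$ by the localization principle [22, Ch. 7].

(c) Take $\theta\in(\theta_0,\min(\nu,1))$. By (b), the values of $g-P_Vg$ have variance at most $Ch^{2\nu}$, and its increments have variance at most $Ch^{2\nu}|z-z'|^{2\theta}$. Apply Kolmogorov's continuity criterion. ∎

### A.2 Counting degrees of freedom

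Let $X$ have at most $N$ points. Assign $i$ to the tile $V(i)\ni x_i$ of the largest dyadic scale $h_i\le1$ that holds at most $h_i^{-2\nu}$ points of $X$. Only $O(\log N)$ scales occur. Call the tiles used **cells**, and let $m(X)$ be their number. Then $\sum_ih_i^{2\nu}\le m(X)$.

Let $\mu_l$ be the eigenvalues of $K_X$, and put $\operatorname{tr}_t(X)=\sum_l\min(\mu_l,t)$. Note that $\operatorname{tr}H_X\le\operatorname{tr}_1(X)$ and $\log|C_X|\le C\operatorname{tr}_1(X)\log N$.

**Lemma 2.** *Let $0<t\le1$.*

*(a) If $J$ balls cover $X$, and $x_i$ lies in one of radius $r_i\le1$, then $\operatorname{tr}_t(X)\le C(tJ+\sum_ir_i^{2\nu})$.*

*(b) We have $\operatorname{tr}_t(X)\le Ct^{\alpha_1}m(X)$. If $X$ consists of $p$ points in a ball of radius $h\le\max(1,R_0)$, then $\operatorname{tr}_1(X)\le C(1+ph^{2\nu})^{1-\alpha_1}$.*

*(c) There is $c_1>0$ with $m(X)\le C\log N\cdot\#\{l:\mu_l\ge c_1\}$.*

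*Proof.* (a) By Lemma 1(b), $k(x_i,\cdot)$ is within $Cr_i^\nu$ of the span of the kernel sections at the $m_0J$ nodes. Projecting onto this span writes $K_X$ as a matrix of rank at most $m_0J$ plus a positive semidefinite matrix of trace at most $C\sum r_i^{2\nu}$. Apply Weyl's inequalities.

(b) Cover each cell by $C\epsilon^{-Q}$ balls whose radius is $\epsilon$ times its scale, and use (a) with $\epsilon=t^{1/(2s)}$. For the second bound, do the same for the single ball with $\epsilon=c(1+ph^{2\nu})^{-1/(2s)}$.

(c) Call an $h$-tile full if it holds at least $h^{-2\nu}$ points. Cells of scale $1$ are full, and each cell of scale $h<1$ meets a full $2h$-tile. So it suffices to count the full tiles at one scale. A constant fraction of them have $4h$-separated centers. On the span of their bumps, Lemma 1(a) gives $\sum_iu(x_i)^2\ge c_1\|u\|^2_{\mathcal H}$. The min–max principle finishes the proof. ∎

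### A.3 Uniform likelihood bounds

Let $p_X$ be the density of $Y$ under the layout $X$, and let $p_F$ be its conditional density given $F$.

**Lemma 3.** *Let $p_0$ be $p_{X^*}$ or $p_F$, and put $\mathsf B(X)=-\log\int\sqrt{p_Xp_0}\ge0$. W.h.p., for all $X\in\mathcal X$,*
$$\log\frac{p_X(Y)}{p_0(Y)}\le-2\mathsf B(X)+CN\log^2N,\qquad\operatorname{tr}(E^\top H_XE)\le2D\operatorname{tr}H_X+CN\log^2N.$$

*Proof.* For fixed $X$ we have $\mathbb E_0\sqrt{p_X/p_0}=e^{-\mathsf B(X)}$, and
$$\mathbb E\,e^{\operatorname{tr}(E^\top H_XE)/4}=|I-H_X/2|^{-D/2}\le e^{D\operatorname{tr}H_X/2}.$$
Apply Markov's inequality and a union bound over an $N^{-A}$-net of $\mathcal X$, which has $\exp(O(N\log^2N))$ elements. W.h.p. $F$ and $E$ have polynomially bounded norms. Since $k$ is Hölder and $C_X\succeq I$, passing to the net changes each term by $o(1)$ when $A$ is a large constant. ∎

## B Proof of Theorem 1

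### B.1 Posterior variances at small scales

Put $\sigma_{ij}^2=H_{ii}+H_{jj}-2H_{ij}$. Along a sequence $N\to\infty$, say that a point set **fills** a ball if, for each fixed small $\epsilon>0$ and all large $N$, every ball of radius $\epsilon\delta$ centered in it holds at least $c\epsilon^Qn$ of the points.

**Lemma 4.** *Consider any sequence of layouts.*

*(a) If $\mathcal B(x_i,\delta)$ holds $O(n)$ points, then $H_{ii}\ge c/n$, and $\sigma^2_{ij}\ge c\min(d(x_i,x_j),\delta)^{2\nu}$ for all $j$.*

*(b) Suppose the layout fills a ball of radius $c\delta$ inside $\mathcal B(x,\delta)$. For noninteger $\theta\in(0,\nu)$, the rescaled $C^\theta$ norm of any $u\in\mathcal H$ on $\mathcal B(x,\delta)$ is at most $Cn^{-1/2}\|u\|_X$.*

*(c) Suppose $\mathcal B(x,\delta)$ holds $O(n)$ points and $r=o(\delta)$. Take a fixed number of layout points $\exp_x(rz_t^N)$ with $z_t^N\to z_t\in\mathbb R^Q$. Take weights $a^N\to a$ on them such that $\sum_ta_t^NP(z_t^N)=0$ for all polynomials $P$ of degree at most $\nu$. Then*
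$$r^{-2\nu}(a^N)^\top Ha^N\to\mathcal V(a,z):=a_0\int_{\mathbb R^Q}\Big|\sum_ta_te^{i\omega\cdot z_t}\Big|^2|\omega|^{-2s}\frac{d\omega}{(2\pi)^Q}<\infty.$$

*(d) If $\nu<1$, then $\sigma_{ij}^2\le Cd(x_i,x_j)^{2\nu}$.*

*Proof.* (a) Insert a bump centered at $x_i$ into (4), with $h=\delta/2$ or $h=\min(d(x_i,x_j),\delta)/2$ respectively. Then use Lemma 1(a).

(b) By Lemma 1(b), the remainder $u-P_Vu$ obeys the bound. Each ball of radius $\epsilon\delta$ in the filled ball contains a point where $|u|\le C_\epsilon n^{-1/2}\|u\|_X$. So $P_Vu$ obeys the bound on an $O(\epsilon)$-net of a ball of fixed rescaled radius. For a small fixed $\epsilon$, this controls every norm of a polynomial of bounded degree.

(c) By invariance, take $x=o$. We have $B(\exp_o(rz),\xi)=r\,z\cdot\xi+O(r^2)$. Substitute $\omega=r\lambda\xi$.

For $u\in C_c^\infty(\mathbb R^Q)$, define $u_r(\exp_o(rz))=u(z)$. Then $r^{-Q}\tilde u_r$ converges locally uniformly in $\omega$ to the Euclidean transform $\hat u$. The bounds $\|\Delta^ju_r\|_2\le C_jr^{Q/2-2j}$ control the tails. Comparing $L^2$ norms shows that $r^Q\mathrm{pl}\,d\lambda\,d\xi$ tends to $d\omega/(2\pi)^Q$. Therefore
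$$r^{2\nu}\|u_r\|^2_{\mathcal H}\to\mathcal U(u):=a_0^{-1}\int|\hat u|^2|\omega|^{2s}\frac{d\omega}{(2\pi)^Q}.\tag{5}$$

For the upper bound, use $H\preceq K$ and (1). Taylor's theorem and the vanishing moments give
$$\Big|\sum_ta_t^Ne^{(\rho+i\lambda)B(\exp_o(rz_t^N),\xi)}\Big|\le C\min\{1,(r+|\omega|)^{\lfloor\nu\rfloor+1}\}.$$
Also $r^{-2\nu}\tilde k\,\mathrm{pl}\,d\lambda\le C(r+|\omega|)^{-2\nu-1}d|\omega|$. Dominated convergence yields $r^{-2\nu}(a^N)^\top Ka^N\to\mathcal V(a,z)$.

For the lower bound, insert $u_r$ into (4). Its empirical squared norm is $O(n)=o(r^{-2\nu})$, so the lower limit is at least $(\sum a_tu(z_t))^2/\mathcal U(u)$. The functions $|\omega|^s\hat u$ span a dense subspace of $L^2$, so the supremum of this ratio is $\mathcal V(a,z)$.

(d) Apply the domination in (c) to two points with weights $\pm1$. ∎

Write $\hat H,H^*$, and likewise $\hat C,C^*$, for the matrices of $\hat X$ and $X^*$. By (3), parts (a) and (b) apply at every true point, so $H^*_{ii}\asymp1/n$. Now apply (b) to the posterior covariance function at $x_i^*$, whose squared norm is $H_{ii}^*$. This gives $H^*_{ij}\ge c/n$ whenever $d^*_{ij}\le c\delta$. Hence, for the coordinate vectors $e_i$,
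$$c/n\le\|H^*e_i\|^2\le H^*_{ii}\le C/n.\tag{6}$$

### B.2 Matching the two smoothers

Fix an $N\log^3N$-minimizer $\hat X$, and put $\mathcal E=1+N\log^3N/D$.

**Lemma 5.** *On the event of Lemma 3, there is an index set $S$ with the following properties.*

*(a) $|\hat H_{ij}-H^*_{ij}|=o(1/n)$ for all $i,j\in S$.*

*(b) For $i\in S$, the ball $\mathcal B(\hat x_i,2\delta)$ holds at most $Cn$ fitted points.*

*(c) Apart from at most $\mathcal E\log^CN$ **bad** $\delta$-tiles, each $\delta$-tile holds at most $2n/\log N$ true points with indices outside $S$.*

*Proof.* **Spectral comparison.** Let $\zeta_l$ be the eigenvalues of $(C^*)^{-1}\hat C$. Lemma 3 with $p_0=p_{X^*}$ gives
$$\frac2D\mathsf B(\hat X)=\sum_l\log\cosh(\tfrac12\log\zeta_l)\le C\mathcal E.\tag{7}$$
Put $G=\hat H-H^*$ and $\Sigma=\hat C^{-1}+(C^*)^{-1}\preceq2I$. The eigenvalues of $\Sigma^{-1/2}G\Sigma^{-1/2}$ are $\tanh(\frac12\log\zeta_l)$. Since $\tanh^2\le2\log\cosh$,
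$$\|G\|_F^2\le C\mathcal E.\tag{8}$$

By (7), for each fixed $\epsilon>0$ we also have $\hat C\preceq(1+\epsilon)C^*$ on a subspace of codimension $O(\mathcal E)$. Let $U$ index the true points in any $J$ of the $\delta$-tiles. Lemma 2(a) gives $\operatorname{tr}_1(X^*_U)\le CJ$. With $\epsilon$ small, the min–max principle then shows that $K_{\hat X_U}$ has $O(J+\mathcal E)$ eigenvalues of size at least $c_1$. Lemma 2(b,c) now yields
$$\operatorname{tr}_t(\hat X_U)+\operatorname{tr}_t(X^*_U)\le Ct^{\alpha_1}(J+\mathcal E)\log N.\tag{9}$$

**Small eigenvalues.** Choose $t$ with $t^{\alpha_1}=\log^{-4}N$, and put $\hat R=(\hat H+t)^{-1}$ and $R^*=(H^*+t)^{-1}$. Define
$$W_i=(t\hat H\hat R)_{ii}+(tH^*R^*)_{ii}.$$
Both terms are posterior variances at noise level $t/(1+t)$, so they increase when other points are deleted. Thus $\sum_{i\in U}W_i$ is at most the left side of (9).

Apply this to the $J$ tiles in which $\sum W_i>\log^{-2}N$. We obtain $J\log^{-2}N\le C(J+\mathcal E)\log^{-3}N$, so $J\le\mathcal E$. In every other tile, at most $n/\log N$ indices have $W_i>1/(n\log N)$.

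**Large eigenvalues.** Put $A_i=\|Ge_i\|^2+\|Gt\hat Re_i\|^2$. By (8), at most $Cn\mathcal Et^{-4}$ indices have $A_i>t^4/n$.

**Crowding.** Suppose a $\delta$-tile holds $p\ge C_1n$ fitted points. By Lemma 2(b), their indices satisfy
$$\sum\|\hat He_i\|^2\le\sum\hat H_{ii}\le C(1+p/n)^{1-\alpha_1}.$$
If $C_1$ is large, (6) forces $\sum\|Ge_i\|^2\ge cp/n$ over these indices. By (8), there are $O(\mathcal E)$ such tiles, and they hold $O(n\mathcal E)$ points in total. Call $i$ crowded if $\mathcal B(\hat x_i,2\delta)$ meets one of them. There are $O(n\mathcal E)$ crowded indices.

**Conclusion.** Let $S$ consist of the uncrowded indices with $W_i\le1/(n\log N)$ and $A_i\le t^4/n$. Claims (b) and (c) follow from the counts above. For (a), use the resolvent identity in the form
$$G=(t\hat H\hat R-tH^*R^*)+\hat H\hat RG+t\hat RGR^*H^*.$$
For $i,j\in S$, the $(i,j)$ entry of the bracket is at most $2\sqrt{W_iW_j}$ in absolute value. The other two entries are at most $\|\hat He_i\|\sqrt{A_j}/t$ and $\sqrt{A_i}\,\|H^*e_j\|/t$. Both are $O(t/n)$ by (6). ∎

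### B.3 Blow-up

Let $S_0$ consist of the $i\in S$ for which $\mathcal B(x_i^*,2\delta)$ lies in $\Omega$ and meets no bad tile. Since $\alpha>\alpha_1$, we have $n\mathcal E\log^CN=o(N)$, so $|S_0|=N-o(N)$. We prove that
$$i\in S_0,\quad j\in S,\quad\min(\hat d_{ij},d^*_{ij})\le c_0\delta\quad\Longrightarrow\quad|\hat d_{ij}-d^*_{ij}|=o(\delta).\tag{10}$$
It suffices to take any sequence of layouts as in Lemma 5 and of indices $i\in S_0$, and to prove (10) along a subsequence.

**A limit map.** Use the rescaled normal coordinates
$$z_j=\delta^{-1}\exp_{x_i^*}^{-1}x_j^*,\qquad w_j=\delta^{-1}\exp_{\hat x_i}^{-1}\hat x_j.$$
The true points indexed by $S$ fill $\mathcal B(x_i^*,\delta)$. For two of them in this ball, Lemmas 4(a,b) and 5 give
$$c\min(\hat d_{jj'}/\delta,1)^{2\nu}\le n\hat\sigma^2_{jj'}=n(\sigma^*_{jj'})^2+o(1)\le C|z_j-z_{j'}|^{2\theta_0}+o(1).$$
Choose $c_0$ so small that $|z_j|\le2c_0$ implies $|w_j|\le1/2$. By the Arzelà–Ascoli argument, along a subsequence $w_j=\phi(z_j)+o(1)$ uniformly. Here $\phi$ is continuous on $\{|z|\le2c_0\}$ and $\phi(0)=0$.

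**Regularity.** If $\nu<1$, apply Lemma 4(a,d) to both layouts. This shows that $\phi$ is bi-Lipschitz.

If $\nu>1$, fix $\theta\in(1,\min(\nu,2))$. In (4) for $\hat X$, test with a coordinate of $w$ multiplied by $\chi(|w|)$. This function has squared norm $O(n)$, by (5) and Lemma 5(b). Use the weights $(1,-2,1)$ on points of $S$ whose coordinates $z_j$ approach $z-v$, $z$, and $z+v$. Lemmas 5(a) and 4(b) give
$$|\phi(z+v)-2\phi(z)+\phi(z-v)|\le C|v|^\theta.$$
By the second-difference characterization of Hölder spaces [7, 22], $\phi$ is $C^1$ in the open ball.

**The derivative is orthogonal.** Let $\phi$ be differentiable at an interior point $z$, and fix $v\neq0$. Choose $\varrho\to0$ so slowly that the preceding $o(1)$ errors, and the mesh of the points $z_j$, are $o(\min(\varrho,\varrho^{2\nu}))$. Select $j_0,\dots,j_{2m_0}\in S$ with $z_{j_t}=z+t\varrho v+o(\varrho)$. Then
$$w_{j_t}=\phi(z)+t\varrho\,\phi'(z)v+o(\varrho).$$

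Take normal coordinates at scale $r=\varrho\delta$ around $x^*_{j_0}$ and around $\hat x_{j_0}$. Choose a unit vector $a^N$ that annihilates the polynomials of degree at most $\nu$ in both configurations. This is possible because there are $2m_0+1$ points and at most $2m_0$ constraints. Pass to a limit $a\ne0$. Lemmas 4(c) and 5(a) imply
$$\mathcal V\big(a,(tv)_t\big)=\mathcal V\big(a,(t\phi'(z)v)_t\big).$$
By rotation and scaling, $\mathcal V(a,(tv)_t)=c_a|v|^{2\nu}$ with $0<c_a<\infty$. Thus $|\phi'(z)v|=|v|$.

In both cases, $\phi$ is now locally bi-Lipschitz and has an orthogonal derivative almost everywhere. Its image is open by invariance of domain, and both $\phi$ and its local inverses are locally $1$-Lipschitz. So $\phi$ is a local isometry fixing $0$, and hence an orthogonal linear map. This proves (10) when $d^*_{ij}\le c_0\delta$.

**No overlaps.** Suppose instead that $j\in S$ and $\hat d_{ij}\le c_0\delta$. Since $\phi$ is orthogonal, the fitted points with $j'\in S$ and $|z_{j'}|\le2c_0$ fill $\mathcal B(\hat x_i,c_0\delta)$. Choose one with $\hat d_{jj'}=o(\delta)$. Lemma 4(b), now applied to $\hat X$, gives $\hat\sigma^2_{jj'}=o(1/n)$. Lemmas 5(a) and 4(a) then give $d^*_{jj'}=o(\delta)$. This completes the proof of (10).

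**Recall.** By Lemma 5(b), each fitted point lies within $\delta$ of $O(n)$ fitted points indexed by $S$. So for almost all $i\in S_0$, the ball $\mathcal B(\hat x_i,\delta)$ holds only $o(n)$ indices outside $S$.

If $c$ is small, the true $\lfloor cn\rfloor$-neighbor radius $r_i$ is at most $c_0\delta/2$. By (3), annuli of width $o(\delta)$ at this radius hold $o(n)$ true points. Thus (10) shows that the true and fitted balls of radius $r_i$ contain the same indices, with $o(n)$ exceptions. Hence $\mathrm{loc}(\lfloor cn\rfloor)\to1$. ∎

## C Proof of Theorem 2

### C.1 Rigidity on a ball with few defects

**Proposition 2.** *Let $\mathcal B\subset\Omega$ be a ball of radius $r$, where either $\mathcal B=\Omega$ or $\delta\ll r\ll1$. Suppose it meets $o((r/\delta)^{Q-1})$ bad tiles. Then some isometry $g$ satisfies $d(g\hat x_i,x_i^*)=o(r)$ for almost all $i$ with $x_i^*\in\mathcal B$.*

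*Proof.* Call $x$ clear if $\mathcal B(x,4\delta)$ lies in $\mathcal B$ and meets no bad tile. Put $\Phi_N(x)=\hat x_{i(x)}$, where $i(x)\in S$ minimizes $d(x,x_i^*)$. For clear $x$, we have $i(x)\in S_0$ and $d(x,x^*_{i(x)})=o(\delta)$.

**Distances do not expand.** Draw $x,y$ uniformly from $\mathcal B$. Given $x$, the segment $[x,y]$ passes within $C\delta$ of a point $z$ with probability at most $C(\delta/d(x,z))^{Q-1}$. Averaging over $x$ gives $O((\delta/r)^{Q-1})$. By the hypothesis and the convexity of balls, the whole segment is therefore clear with probability $1-o(1)$.

Divide a clear segment into $O(r/\delta)$ steps of length at most $c_0\delta/2$, and apply (10) to each step. This gives
$$d(\Phi_Nx,\Phi_Ny)\le d(x,y)+o(r).$$

Now measure lengths in units of $r$. If $r\to0$, use normal coordinates, in which the metric converges to the Euclidean one on bounded sets. After composing $\Phi_N$ with isometries, the laws of $(x,\Phi_Nx)$ are tight. Any two points $(x,y)$ and $(x',y')$ in the support of a weak limit satisfy $d(y,y')\le d(x,x')$. So along a subsequence, $\Phi_N$ converges in measure to a $1$-Lipschitz map $\Phi$ on the limiting ball $\mathcal B_\infty$.

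**Volume does not contract.** By (10), the clear points that $\Phi_N$ sends into a ball of radius $c_0\delta/2$ form a set of diameter at most $(c_0+o(1))\delta$. Apply the isodiametric inequality [16] in normal coordinates. The volume of this set is at most $1+o(1)$ times the volume of that ball.

Integrate this inequality over all centers in a neighborhood of $\Phi(\mathcal B_\infty)$. Letting $N\to\infty$ and then shrinking the neighborhood gives $\operatorname{vol}\Phi(\mathcal B_\infty)\ge\operatorname{vol}\mathcal B_\infty$.

The compact set $\Phi(\mathcal B_\infty)$ lies in a ball congruent to $\mathcal B_\infty$, so it equals that ball. A surjective $1$-Lipschitz self-map of a compact metric space is an isometry [4, Thm. 1.6.15]. Hence $\Phi$ is the restriction of an isometry of the ambient space.

**Back to the sample.** For almost all $i$ with $x_i^*\in\mathcal B$, we have $i\in S_0$, and all of $\mathcal B(x_i^*,c_0\delta/2)$ is clear. On that ball, $\Phi_N$ is within $\delta$ of $\hat x_i$. By (3), these balls overlap $O(n)$ times. Convergence in measure therefore gives the claim along the subsequence. Every subsequence has such a further subsequence, so the proposition follows. ∎

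### C.2 Synthesis

By Lemma 5, the number $J$ of bad tiles satisfies
$$J\delta^{Q-1}\le N^{\alpha_2-\alpha+o(1)}+o(1).$$
If $\alpha>\alpha_2$, Proposition 2 applies to $\Omega$. This proves the second claim.

For the first claim, take balls of radius $r=3N^{-a}$ centered on a maximal $N^{-a}$-separated subset of $\Omega$. On average they meet $O(Jr^Q)=o((r/\delta)^{Q-1})$ bad tiles. So Proposition 2 applies to almost all of them. They have bounded overlap, and every pair with $d^*_{ij}\le N^{-a}$ lies in one of them. By (3), the pairs with $d^*_{ij}=o(r)$ form a vanishing fraction of these pairs. ∎

## D Proof of Proposition 1

By Lemma 3, $\ell(X^*)\le\min\ell+CN\log^2N$ w.h.p. It remains to show that the cut costs $o(N)$.

For large $A$, the kernel between the separated halves changes $\ell$ by $o(1)$. Up to this error, the cost is the log-likelihood ratio $Z$ between the true law and the product of its two marginals. Thus $\mathbb EZ=D\,I(y_-;y_+)$, where $y_\pm$ are the two parts of one column of $Y$ and $I$ is mutual information. Since $\mathbb Ee^{-Z}=1$, we have $\mathbb E\max(Z,0)\le\mathbb EZ+1$. By Markov's inequality, it suffices to prove $\mathbb EZ=o(N)$.

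Split $y_-$ into the strip within distance $\delta$ of the hyperplane and the remainder $y_{\rm far}$. The chain rule and Lemma 2(a) give
$$I(y_-;y_+)\le I(y_{\rm far};y_+)+\tfrac12\log|C_{\rm strip}|\le I(y_{\rm far};y_+)+C\delta^{1-Q}\log N.$$

Fix $\epsilon>0$. Cover the far region by balls whose radii are comparable to $N^{-\epsilon}$ times their distance from the hyperplane. Summing over dyadic layers shows that $O(N^{Q\epsilon}\delta^{1-Q})$ balls suffice. By (2), a Taylor expansion of fixed order on each ball approximates every cross-kernel entry within $N^{-2}$. So the cross-covariance is within $1/N$, in operator norm, of a matrix of rank $O_\epsilon(N^{Q\epsilon}\delta^{1-Q})$.

Consequently, all but that many of the canonical correlations $\omega_l$ are at most $1/N$. The unit noise ensures $1-\omega_l^2\ge c/N$ for every $l$. Therefore
$$I(y_{\rm far};y_+)=-\tfrac12\sum_l\log(1-\omega_l^2)\le C_\epsilon N^{Q\epsilon}\delta^{1-Q}\log N.$$
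Hence $\mathbb EZ\le N^{1+\alpha-\alpha_2+Q\epsilon+o(1)}$, which is $o(N)$ for small $\epsilon$. ∎

## E Proof of Theorem 3

Write $F_i$ and $E_i$ for the rows of $F$ and $E$. Define the gain of a layout over the true signal:
$$\Gamma(X)=\log\frac{p_X(Y)}{p_F(Y)}=\max_{u\in\mathcal H^D}\Big\{\langle E,u(X)-F\rangle-\tfrac12\|u(X)-F\|_F^2-\tfrac12\|u\|_{\mathcal H}^2\Big\}-\frac D2\log|C_X|.\tag{11}$$
Minimizing $\ell$ is the same as maximizing $\Gamma$.

### E.1 A layout that encodes the noise

Fix $b'\in(0,b)$ and an integer $q>b'/\alpha$. Put $D'=\lfloor N^{b'/q}\rfloor$ and $J=(D')^q$, and choose $q$ disjoint blocks of $D'$ coordinates.

Let $v_i\in\mathbb R^D$ equal $\sqrt{2\log D'}$ at the largest coordinate of $E_i$ in each block, and zero elsewhere. Then $|v_i|^2=2\log J$. The maximum of $D'$ standard normal variables has mean $(1+o(1))\sqrt{2\log D'}$ and variance at most one. Hence, w.h.p.,
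$$\sum_i\big(\langle E_i,v_i\rangle-\tfrac12|v_i|^2\big)=(b'+o(1))N\log N.$$

Group the indices into $U_1,\dots,U_J$ by the value of $v_i$. Move each $X^*_{U_j}$ by its own isometry, so that the groups are at mutual distance at least $A\log N$. Because volume grows exponentially, this can be done within radius $O(\log N)$. For large $A$, $\Gamma$ is the sum of the gains of the groups, up to $o(1)$.

Let $f_j$ minimize $\|f(X^*_{U_j})-F_{U_j}\|_F^2+\|f\|_{\mathcal H}^2$, and let $Z$ stack the residuals. The groups depend only on $E$. So, given $E$, the sum of these minima has expectation $D\sum_j\operatorname{tr}H_{X^*_{U_j}}$. By Lemma 2(b) and concavity, this is at most
$$CDJ(N/J)^{1-\alpha_1}=N^{1-\alpha_1(b-b')+o(1)}.$$
The log-determinant terms in (11) obey the same bound, up to a factor $\log N$.

Given $F$, a union bound over the $J^N$ groupings shows that $|\langle E,Z\rangle|\le C\|Z\|_F\sqrt{N\log N}$ w.h.p. This is $o(N)$. By Cauchy–Schwarz, the same bound holds for the inner product of $Z$ with $(v_i)_i$.

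For group $j$, insert into (11) the function $f_j$ plus the common vector $v_i$ times a fixed smooth cutoff equal to $1$ on $\Omega$. The added functions have total squared norm $O(J\log J)=o(N)$. Since $b'<b$ was arbitrary, w.h.p. every $N$-minimizer satisfies
$$\Gamma(\hat X)\ge(b-o(1))N\log N.\tag{12}$$

### E.2 A priori bounds

For $p_0=p_F$ we have
$$\mathsf B(X)=\frac D2\sum_l\log\cosh\big(\tfrac12\log(1+\mu_l)\big)+\frac14\operatorname{tr}\big(F^\top(I+C_X)^{-1}F\big).$$
Since $\Gamma(\hat X)\ge0$, Lemmas 2 and 3 give
$$m(\hat X)\le\frac{CN\log^3N}D,\qquad\operatorname{tr}(F^\top\hat C^{-1}F)+\operatorname{tr}(E^\top\hat HE)\le CN\log^3N.\tag{13}$$

Let $\Pi$ be the prior law of the $\mathbb R^D$-valued Gaussian process. Let $\hat\Pi$ be its posterior under $\hat X$, with mean $\bar g$. Then
$$\bar g(\hat X)-F=\hat HE-\hat C^{-1}F,\qquad\|\bar g\|^2_{\mathcal H}=\operatorname{tr}(Y^\top\hat H\hat C^{-1}Y).$$
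By (13), both $\|\bar g(\hat X)-F\|_F^2$ and $\|\bar g\|_{\mathcal H}^2$ are $O(N\log^3N)$.

Using the cells $V(i)$ of $\hat X$, define
$$T_i(g)=2+[g]_{V(i)}+|g(\hat x_i)-F_i|.$$
A cell of scale $h$ holds at most $h^{-2\nu}$ points. Lemma 1(b), applied at each scale, therefore gives $\sum_i[\bar g]^2_{V(i)}\le C\|\bar g\|_{\mathcal H}^2\log N$. By Lemmas 1(c) and 2(b), the posterior fluctuation contributes $O(Dm(\hat X))$ to the second moments. Thus
$$\sum_iT_i(\bar g)^2+\mathbb E_{\hat\Pi}\sum_iT_i(g)^2\le CN\log^4N.\tag{14}$$

### E.3 Bounding the gain by a code length

Put $\Lambda_i(y)=\exp(\langle E_i,y-F_i\rangle-\frac12|y-F_i|^2)$, so that $e^{\Gamma(X)}=\mathbb E_\Pi\prod_i\Lambda_i(g(x_i))$. The next lemma shows that the position of a point inside its cell can fit very little noise.

**Lemma 6.** *There are constants $p$ and $C$, independent of $D$, with the following property. For every tile $V$, every locally $\theta_0$-Hölder function $g$, and every $F_i$, the quantity*
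$$Z_i(g,V)=\sup_{x\in V}\frac{\Lambda_i(g(x))}{(2+[g]_V+|g(x)-F_i|)^p}$$
*has expectation at most $C$ over $E_i$.*

*Proof.* For dyadic $T\ge2$, consider the vectors $z=g(x)-F_i$ for which the base of the denominator lies in $[T,2T)$. Write
$$z=(P_Vg(x)-F_i)+(g-P_Vg)(x).$$
The first summand lies in an affine space of dimension at most $m_0$ and has norm at most $4T$. The second has Hölder norm at most $2T$. So for $\epsilon\le1$, these vectors have $\epsilon$-covering number at most $(CT/\epsilon)^q$, where $q=m_0+Q/\theta_0$.

Split them into $(CT)^q$ pieces of diameter at most one. In each piece fix a point $z_0$, and shift the Gaussian vector by $z_0$. Dudley's entropy bound and Gaussian concentration [3] give
$$\mathbb E\sup_ze^{\langle E_i,z\rangle-|z|^2/2}\le\mathbb E\,e^{\sup_z\langle E_i,z-z_0\rangle}\le e^{C\sqrt{\log T}+1/2}\le CT.$$
Sum over the pieces and over $T$, with $p=q+2$. ∎

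Fix a prefix code for assignments $\mathbf V=(V(i))_i$ of tiles to indices, with lengths $\operatorname{len}(\mathbf V)$ in nats. The code may depend on $X^*$ but not on $E$. Kraft's inequality, the independence of the $E_i$, and Markov's inequality give, w.h.p.,
$$\sum_{\mathbf V}e^{-\operatorname{len}(\mathbf V)}\,\mathbb E_\Pi\prod_iZ_i(g,V(i))\le e^{CN}.$$
For the cells of $\hat X$, Jensen's inequality and (14) give
$$\mathbb E_\Pi\prod_iZ_i(g,V(i))\ge e^{\Gamma(\hat X)}\,\mathbb E_{\hat\Pi}\prod_iT_i(g)^{-p}\ge e^{\Gamma(\hat X)-CN\log\log N}.$$
Consequently,
$$\Gamma(\hat X)\le\operatorname{len}(\mathbf V)+CN\log\log N.\tag{15}$$

We now specify the code. A *list system* consists of a dyadic scale $\varrho\in[1/N,1]$ and, for each $\varrho$-tile meeting $\Omega$, a list of cells. The total length of the lists must be at most $N/\log N$. An index set $I$ is **$J$-listable** if, in some list system, every $i\in I$ has $V(i)$ on the list of the tile containing $x_i^*$, and that list has length at most $J$.

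The code first writes the cells, which costs $O(m(\hat X)\log^2N)=o(N)$. It then writes two list systems and two disjoint sets $I_1,I_2$, which costs $O(N)$. Finally, it identifies each $V(i)$ by its position in the corresponding list if $i\in I_1\cup I_2$, and among all cells otherwise. If $I_l$ is $J_l$-listable for $l=1,2$, then
$$\operatorname{len}(\mathbf V)\le|I_1|\log J_1+|I_2|\log J_2+(N-|I_1|-|I_2|)\log N+O(N).\tag{16}$$

### E.4 Each cell sees few true locations

Call $i$ well fitted if $T_i(\bar g)\le\log^3N$. By (14), almost all indices are well fitted. For such $i$, the row $F_i$ lies within $\log^3N$ of the span of the $m_0$ node values of $\bar g$ on $V(i)$.

Take a dyadic $\varrho\asymp D^{-1/(2\nu)}\log^{4/\nu}N$. By Lemma 1(a), the kernel matrix of any $\varrho$-separated points dominates $c\varrho^{2\nu}I$. For $m_0+1$ such true points, their rows of $F$ therefore satisfy
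$$\Big|\sum_ta_tF_{i_t}\Big|^2\ge cD\varrho^{2\nu}|a|^2\ge c|a|^2\log^8N\qquad\text{for all }a,$$
except with probability $e^{-cD}$. By a union bound, this holds w.h.p. for all such tuples.

These rows cannot all lie within $\log^3N$ of an $m_0$-dimensional subspace. Hence the well-fitted indices of each cell have their true positions in $O(1)$ of the $\varrho$-tiles.

Given any family of $m'$ cells, put each cell on the lists of those $O(1)$ tiles. By (3), the list length at $x_i^*$, averaged over all $i$, is at most
$$Cm'\varrho^Q=\frac{m'D}N\,N^{b+o(1)}.\tag{17}$$
Take the family of all cells and use (13) and Markov's inequality. Then almost all indices form an $N^{b+o(1)}$-listable set. Combining this with (12), (15), and (16), we obtain, for each fixed $\eta\in(0,b)$:
$$\text{every }N^{b-\eta}\text{-listable set has size }o(N).\tag{18}$$

### E.5 Synthesis

Fix a small $\eta>0$, and put $h_0=(DN^\eta)^{-1/(2\nu)}$. A cell of scale $h<1$ meets a full $2h$-tile, so there are $O(Nh^{2\nu})$ cells of that scale. Thus $O(N^{1-\eta}/D)$ cells have scale below $h_0$. By (17), their indices are $N^{b-\eta/2}$-listable, apart from $o(N)$ exceptions. By (18), there are only $o(N)$ such indices. We discard them.

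**Claim 1.** An $h$-tile used as a cell holds at most $h^{-2\nu}$ points. Summing over the scales $h\ge h_0$, a fitted ball of radius $r\ge1$ holds at most
$$Ch_0^{-2\nu-Q}e^{(Q-1)r}=N^{1-b+\eta/\alpha_1+o(1)}e^{(Q-1)r}$$
of the remaining points. We may assume $\epsilon<b$. For $r=(b-\epsilon)(\log N)/(Q-1)$ and $\eta<\epsilon\alpha_1$, this count is $o(N)$.

**Claim 2.** Similarly, a fitted ball of radius $h_0$ holds $O(DN^\eta)$ of the remaining points. If $\eta<\alpha_1-\alpha$, this is $o(n)$, and $h_0\ge N^c\delta$. By (3), each point has of order $n$ true neighbors within distance $\delta$. The claim follows.

**Claim 3.** Let $L=\lfloor N^a\rfloor$. Choose $\eta<\alpha-a$ with $Q\eta/\nu<\min(a,b/2)$. Also discard the indices whose cells hold fewer than $DN^{-\eta}$ points. By (13), there are $o(N)$ of them.

The scales of the surviving cells differ by factors of at most $N^{\eta/\nu}$. For a surviving $i$, the fitted $L$ nearest neighbors lie within $2h_i$ of $\hat x_i$. The surviving ones among them therefore belong to $O(N^{Q\eta/\nu})$ cells.

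Suppose $\mathrm{loc}(L)\ge\epsilon'$ for a constant $\epsilon'>0$. Call $j$ a partner of $i$ if both survive and $j$ is among the $L$ nearest neighbors of $i$ in both layouts. By (3), each index is a true neighbor of $O(L)$ others. So there are at least $\epsilon'NL/2$ partner pairs.

Now use tiles of dyadic scale comparable to $(L/N)^{1/Q}$. For each tile, only $O(L)$ indices have a partner whose true position lies in it. Select the index with the most such partners, and list the cells of those partners. The lists have total length $O(N^{1+Q\eta/\nu}/L)$, so they form a list system. They cover at least $c\epsilon'N$ indices, and each has length at most $N^{b/2}$. This contradicts (18) and completes the proof. ∎
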